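# A short proof of the central limit theorem for bivariate empirical $W_1$ distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthet, Dedecker and Merlevède found the limit law of the $W_1$ distance between the two marginal empirical measures of a stationary ergodic sequence in $\mathbb R^2$, under an integral condition on variances and $\alpha$-dependence coefficients. We give a short self-contained proof under that condition. It evaluates the integral defining $W_1$ at finitely many random points, and uses no Banach space or martingale central limit theorem. A separate argument, based on known results for finite-dimensional martingales, shows that the same condition implies the compact law of the iterated logarithm.

**Keywords.** Wasserstein distance, central limit theorem, law of the iterated logarithm, stationary sequences

**Mathematics Subject Classification (2010).** 60F05, 60F15, 60G10

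## 1 Introduction

Consider a stationary ergodic sequence $(X_i,Y_i)_{i\in\mathbb Z}$ of random vectors in $\mathbb R^2$. Write $F$ and $G$ for the distribution functions of $X_0$ and $Y_0$, and $F_n$ and $G_n$ for the empirical distribution functions of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. On the line, the Wasserstein distance of order 1 is
$$W_1(F,G)=\int_{\mathbb R}|F(t)-G(t)|\,dt .$$
We are interested in the fluctuations of $W_1(F_n,G_n)$ around $W_1(F,G)$.

Their limit law was obtained in [3], under condition (2.3) below for independent pairs and under the more general condition (3.1) for dependent ones. That proof imports a central limit theorem in $\mathbb L_1(dt)$, from Jain [13] in the first case and from Dedecker and Merlevède [8] in the second. It then expands the absolute value and estimates a remainder. The expansion can be replaced by the delta method, since the $\mathbb L_1$ norm is directionally differentiable (see Cárcamo [4]), but the theorem in $\mathbb L_1(dt)$ is still needed. For the one-sample independent case, see [1] and [2].

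We bypass the theorem in $\mathbb L_1(dt)$. The normalized statistic is an integral over $t$ whose integrand is bounded in $\mathbb L_2(\mathbb P)$ by an integrable function $\sigma(t)$. Averaging over $m$ random points with density proportional to $\sigma$ approximates this integral within $O(m^{-1/2})$, uniformly in $n$. At finitely many points, only a scalar central limit theorem is needed, and we derive it from the mean ergodic theorem. There is no tightness to check and no remainder to integrate.

The ingredients have precedents. That finite-dimensional convergence and moment bounds suffice for integral functionals is due to Grinblat [12] and to Cremers and Kadelka [5]. Lemma 2.1 is a variant of this principle, proved by ordinary importance sampling. The variance bound follows [8]. Lemma 3.1 is a special case of Gordin's theorem [11] (see also [9, 10]), and our proof of it combines Lindeberg's telescoping with a perturbed test function [14]. The contribution is the resulting complete elementary proof.

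Section 2 treats independent pairs and Subsection 3.1 the general case. Subsection 3.2, which is not needed for the central limit theorem, proves the compact law of the iterated logarithm under (3.1). This answers the question in Remark 3.3 of [3]. We do not revisit the Marcinkiewicz–Zygmund laws of [3]. All references to [3] are to its first version.

## 2 The case of independent pairs

The following notation does not require independence. Put $\Delta=F-G$ and
$$\xi_k(t)=\mathbf 1_{X_k\le t}-\mathbf 1_{Y_k\le t}-\Delta(t),\qquad V(t)=\mathbb E\,\xi_0(t)^2,\qquad Z_n(t)=\frac1{\sqrt n}\sum_{k=1}^n\xi_k(t).$$
For $0<r<\infty$, let
$$\psi_r(t,z)=|r\Delta(t)+z|-|r\Delta(t)|,\qquad \psi_\infty(t,z)=\operatorname{sign}(\Delta(t))\,z+|z|\mathbf 1_{\Delta(t)=0}.$$
Each of these functions is 1-Lipschitz in $z$ and vanishes at $z=0$. Moreover,
$$\psi_r(t,z)=\psi_\infty(t,z)\quad\text{if }\Delta(t)=0\text{ or }|z|\le r|\Delta(t)|. \tag{2.1}$$
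For $x\in\mathbb L_1(dt)$ and $0<r\le\infty$, set $\varphi_r(x)=\int\psi_r(t,x(t))\,dt$. When $\Delta$ is integrable,
$$\sqrt n\,\big(W_1(F_n,G_n)-W_1(F,G)\big)=\varphi_{\sqrt n}(Z_n). \tag{2.2}$$

**Proposition 2.1** ([3, Proposition 2.1]). *Suppose that the pairs $(X_i,Y_i)$ are i.i.d. and that*
$$\int_{\mathbb R}\sqrt{V(t)}\,dt<\infty. \tag{2.3}$$
*Then*
$$\sqrt n\,\big(W_1(F_n,G_n)-W_1(F,G)\big)\xrightarrow{\ \mathcal L\ }\int_{F>G}B(t)\,dt-\int_{F<G}B(t)\,dt+\int_{F=G}|B(t)|\,dt, \tag{2.4}$$
*where $B$ is a centered Gaussian random variable in $\mathbb L_1(dt)$. Its covariance is given, for $f,g\in\mathbb L_\infty(dt)$, by*
$$\Gamma(f,g)=\operatorname{Cov}\Big(\int fB,\int gB\Big)=\iint f(t)g(s)\,C(t,s)\,ds\,dt, \tag{2.5}$$
*with $C(t,s)=\mathbb E\,\xi_0(t)\xi_0(s)$.*

**Remark 2.1.** No moment assumption is needed. Under (2.3), $\xi_0$ is almost surely integrable in $t$. So is $\xi_0+\Delta$, whose norm is $|X_0-Y_0|$. Hence $\Delta$ is integrable and (2.2) holds.

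The next lemma does not assume independence.

**Lemma 2.1.** *Suppose that*

1. *$\|Z_n(t)\|_2\le\sigma(t)$ for all $n$ and $t$, where $\sigma$ is a finite function with $c=\int\sigma(t)\,dt<\infty$;*
2. *the finite-dimensional laws of $Z_n$ converge to those of a centered Gaussian process $B$ whose covariance $C(t,s)$ is jointly right-continuous.*

*Then $B$ has a version which is a Gaussian random variable in $\mathbb L_1(dt)$ with covariance (2.5), and (2.4) holds.*

**Proof of Lemma 2.1.** We first choose the version. By Fatou's lemma, $\|B(t)\|_2\le\sigma(t)$. Since $t\mapsto B(t)$ is right-continuous in $\mathbb L_2(\mathbb P)$, the closed span of the $B(t)$ has an at most countable orthonormal basis $(N_j)$, consisting of independent standard normal variables. For each $t$, the series $\sum_j\mathbb E(B(t)N_j)N_j$ converges to $B(t)$ almost surely and in $\mathbb L_2(\mathbb P)$. This gives a jointly measurable version. By dominated convergence, the series also converges in $\mathbb L_1(dt\otimes\mathbb P)$. Thus $B$ is Gaussian in $\mathbb L_1(dt)$, and Fubini's theorem gives (2.5).

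Assumption 1 with $n=1$ implies (2.3), hence (2.2). So we must show that $\varphi_{\sqrt n}(Z_n)$ converges in law to $\varphi_\infty(B)$. Both vanish if $c=0$, so assume $c>0$.

Let $\tau_1,\dots,\tau_m$ be i.i.d. with density $\sigma/c$, independent of the data and of $B$. For $Z=Z_n$ or $Z=B$, and $0<r\le\infty$, put
$$\varphi_r^{(m)}(Z)=\frac1m\sum_{j=1}^m\frac{c\,\psi_r(\tau_j,Z(\tau_j))}{\sigma(\tau_j)} .$$
Almost surely, $Z$ vanishes almost everywhere on $\{\sigma=0\}$. Given $Z$, the summands are therefore i.i.d. with mean $\varphi_r(Z)$. Since $|\psi_r(t,z)|\le|z|$,
$$\mathbb E\big(\varphi_r^{(m)}(Z)-\varphi_r(Z)\big)^2\le\frac cm\int_{\sigma>0}\frac{\mathbb E\,Z(t)^2}{\sigma(t)}\,dt\le\frac{c^2}m . \tag{2.6}$$

For fixed $t$, (2.1) and assumption 1 show that $\psi_{\sqrt n}(t,Z_n(t))=\psi_\infty(t,Z_n(t))$ with probability tending to 1. By assumption 2, $\varphi^{(m)}_{\sqrt n}(Z_n)$ then converges in law to $\varphi^{(m)}_\infty(B)$ for every fixed value of $(\tau_1,\dots,\tau_m)$, and hence also unconditionally. Together with (2.6), this gives, for every bounded 1-Lipschitz function $f$,
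$$\limsup_{n\to\infty}\big|\mathbb Ef(\varphi_{\sqrt n}(Z_n))-\mathbb Ef(\varphi_\infty(B))\big|\le\frac{2c}{\sqrt m}.$$
Let $m\to\infty$. ∎

**Proof of Proposition 2.1.** Apply Lemma 2.1 with $\sigma=\sqrt V$. Assumption 1 is an equality. Assumption 2 follows from the multivariate central limit theorem, and $C$ is right-continuous because $\xi_0$ has bounded right-continuous paths. ∎

## 3 Extension to stationary sequences

The sequence is now only stationary and ergodic. Write $\mathbb E_k$ for conditional expectation given $(X_i,Y_i)_{i\le k}$, and set
$$\alpha(0)=1,\qquad \alpha(k)=\sup_{t\in\mathbb R}\|\mathbb E_0\,\xi_k(t)\|_1\quad(k\ge1),\qquad c_k(t,s)=\mathbb E\,\xi_0(t)\xi_k(s)\quad(k\in\mathbb Z).$$

### 3.1 Central limit theorem

**Proposition 3.1** ([3, Proposition 3.1]). *Suppose that*
$$\int_{\mathbb R}\sqrt{\sum_{k=0}^\infty\alpha(k)\wedge V(t)}\ dt<\infty. \tag{3.1}$$
*Then (2.4) holds, where $B$ is a centered Gaussian random variable in $\mathbb L_1(dt)$ with covariance*
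$$\Gamma(f,g)=\sum_{k\in\mathbb Z}\iint f(t)g(s)\,c_k(t,s)\,ds\,dt. \tag{3.2}$$

**Remark 3.1.** In [3], the integral in (3.1) is printed over $(0,\infty)$. It must be read over $\mathbb R$, as in the independent case. Indeed, let $Y_i=0$ and let the $X_i$ be i.i.d., negative and integrable, with infinite variance. Then $V=0$ on $(0,\infty)$, but $W_1(F_n,G_n)=-n^{-1}\sum_{i\le n}X_i$, so the left side of (2.4) is not tight.

We need the following scalar result.

**Lemma 3.1.** *Let $\eta_k=\eta(X_k,Y_k)$ be bounded and centered, with $\sum_{k\ge1}\|\mathbb E_0\eta_k\|_1<\infty$. Then $n^{-1/2}\sum_{k=1}^n\eta_k$ converges in law to $\mathcal N(0,v)$, where $v=\sum_{k\in\mathbb Z}\mathbb E\,\eta_0\eta_k$.*

**Proof of Lemma 3.1.** Put
$$h_k=\sum_{j>k}\mathbb E_k\eta_j,\qquad q_k=\eta_k^2+2\eta_kh_k-v .$$
These sequences are stationary, ergodic and integrable. They satisfy
$$\mathbb E_{k-1}(\eta_k+h_k)=h_{k-1},\qquad \mathbb Eq_k=0. \tag{3.3}$$
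Fix $\theta\in\mathbb R$, let $u=\theta/\sqrt n$, and for $0\le k\le n$ set
$$w_k=\exp\big(iu(\eta_1+\dots+\eta_k)+ku^2v/2\big).$$
By Lévy's continuity theorem, it suffices to show that $\mathbb Ew_n\to1$. The constants below are deterministic and do not depend on $k$ or $n$.

The $w_k$ are uniformly bounded, and
$$w_k=w_{k-1}\Big(1+iu\eta_k-\frac{u^2}2(\eta_k^2-v)+O(n^{-3/2})\Big). \tag{3.4}$$
Multiplying by $1+iuh_k$ gives
$$w_k(1+iuh_k)=w_{k-1}\Big(1+iu(\eta_k+h_k)-\frac{u^2}2q_k\Big)+O\big(n^{-3/2}(1+|h_k|)\big).$$
Take expectations. By (3.3), we may replace $\eta_k+h_k$ by $h_{k-1}$, so the sum over $k$ telescopes:
$$\mathbb Ew_n=1-\frac{\theta^2}{2n}\sum_{k=1}^n\mathbb E(w_{k-1}q_k)+O(n^{-1/2}).$$

Split the last sum into blocks of length $\ell=\lfloor n^{1/4}\rfloor$, leaving fewer than $\ell$ terms over. By (3.4), $w_{k-1}$ varies by $O(\ell/\sqrt n)$ within a block. Replacing it by its first value in each block and using stationarity, we obtain
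$$|\mathbb Ew_n-1|=O\Big(\Big\|\frac{q_1+\dots+q_\ell}{\ell}\Big\|_1+\frac{\ell}{\sqrt n}\Big).$$
This tends to 0 by the mean ergodic theorem. ∎

**Proof of Proposition 3.1.** If $V=0$ almost everywhere, then $V\equiv0$ by right-continuity, and there is nothing to prove. Otherwise the series in (3.1) converges at some $t$ with $V(t)>0$, which forces $\sum_k\alpha(k)<\infty$. The function
$$\sigma(t)=\Big(8\sum_{k\ge0}\alpha(k)\wedge V(t)\Big)^{1/2}$$
is then bounded and integrable.

Let $\xi'$ be an independent copy of $\xi_0(t)$. Since $\xi_0(t)-\xi'$ is an integer,
$$\|\xi_0(t)\|_1\le\mathbb E|\xi_0(t)-\xi'|\le\mathbb E(\xi_0(t)-\xi')^2=2V(t). \tag{3.5}$$
Using $|\xi_k|\le2$, (3.5), the definition of $\alpha$ and the identity $c_{-k}(t,s)=c_k(s,t)$, we get
$$|c_k(t,s)|\le4\min\{\alpha(|k|),V(t),V(s)\},\qquad\text{hence}\qquad\sum_{k\in\mathbb Z}|c_k(t,s)|\le\sigma(t)\sigma(s). \tag{3.6}$$
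In particular $\mathbb EZ_n(t)^2\le\sum_k|c_k(t,t)|\le\sigma(t)^2$, which is assumption 1 of Lemma 2.1.

The series $C=\sum_{k\in\mathbb Z}c_k$ converges uniformly, so $C$ is right-continuous. Lemma 3.1 applies to every finite combination $\eta_k=\sum_j\lambda_j\xi_k(t_j)$, with $v=\sum_{i,j}\lambda_i\lambda_jC(t_i,t_j)$. The Cramér–Wold device gives assumption 2.

Lemma 2.1 now yields (2.4) and (2.5). By (3.6), the sum defining $C$ can be taken outside the integrals, which gives (3.2). ∎

### 3.2 Compact law of the iterated logarithm

Let $S_n=\xi_1+\dots+\xi_n$ and $a_n=\sqrt{2nL(L(n))}$, where $L=\max(1,\log)$. Let $K$ be the unit ball of the reproducing kernel Hilbert space of the covariance (3.2).

**Proposition 3.2.** *Suppose that (3.1) holds. Almost surely, $(S_n/a_n)$ is relatively compact in $\mathbb L_1(dt)$ with limit set $K$, and the sequence*
$$\frac n{a_n}\big(W_1(F_n,G_n)-W_1(F,G)\big) \tag{3.7}$$
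*is bounded with limit set $\varphi_\infty(K)$.*

**Remark 3.2.** Proposition 3.2 of [3] reaches this conclusion through [7], under the more restrictive condition $\sum_{k\ge0}(k+1)^{-1/2}\int\sqrt{\alpha(k)\wedge V(t)}\,dt<\infty$. For independent pairs, (3.1) reduces to (2.3), and we recover Proposition 2.2 of [3].

We use two results from Cuny [6, Theorem 2.3, Remark 2.4 and Corollary 2.6]. Let $(d_k)$ be a stationary ergodic sequence of square integrable martingale differences in $\mathbb R^m$, with partial sums $M_n$.

* **(a)** If $m=1$, then $\mathbb E\sup_n|M_n|/a_n\le\kappa\|d_1\|_2$ for a universal constant $\kappa$.
* **(b)** Almost surely, $(M_n/a_n)$ is bounded with limit set $\{\mathbb E(\zeta d_1):\|\zeta\|_2\le1\}$.

The decomposition below is Gordin's [10, 11], and the approximation through a maximal inequality follows [6, 7]. Controlling a coboundary through its increments is in the spirit of [16].

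**Proof of Proposition 3.2.** As before, we may assume $V\not\equiv0$, and we keep the notation $\sigma$ and $C$.

*Step 1: martingale differences.* In the setting of Lemma 3.1, let $D_k=\eta_k+h_k-h_{k-1}$. These are martingale differences by (3.3). We claim that $\mathbb ED_1^2=v$.

Let $\rho_A(x)=x^2$ for $|x|\le A$ and $\rho_A(x)=2A|x|-A^2$ otherwise. Since $\rho_A'$ is bounded, $\mathbb E_0D_1=0$, and $h_0$ has the law of $h_1$,
$$\mathbb E\big[\rho_A(h_0+D_1)-\rho_A(h_0)-\rho_A'(h_0)D_1\big]=\mathbb E\big[\rho_A(h_1+\eta_1)-\rho_A(h_1)\big].$$
As $A\uparrow\infty$, the left integrand increases to $D_1^2$, by Taylor's formula and $\rho_A''=2\cdot\mathbf 1_{[-A,A]}$. The right integrand tends to $\eta_1^2+2\eta_1h_1$ and is dominated by $2|\eta_1|(|h_1|+|\eta_1|)$. The claim follows.

Now take $\eta_k=\xi_k(t)$. Regular conditional distributions give jointly measurable, stationary versions of $h_k(t)$ and $D_k(t)$. By (3.5) and polarization of the claim,
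$$\|h_0(t)\|_1\le\sigma(t)^2,\qquad \mathbb E\,D_1(t)D_1(s)=C(t,s). \tag{3.8}$$
Thus $D_1$ has covariance $\Gamma$, and $K$ is the closed set $\{\mathbb E(\zeta D_1):\|\zeta\|_2\le1\}$ (see [15, Chapter 8]).

*Step 2: approximation.* Fix $\varepsilon>0$. The map $t\mapsto D_1(t)$ is right-continuous in $\mathbb L_2(\mathbb P)$, with norm at most $\sigma(t)$. Approximate it by a simple function, then truncate and conditionally recenter the values. This gives
$$D_k'(t)=\sum_{j=1}^m\mathbf 1_{A_j}(t)\,d_{j,k}\qquad\text{with}\qquad\int\|D_1(t)-D_1'(t)\|_2\,dt\le\varepsilon,$$
where the $A_j$ have finite measure and the $d_{j,k}$ are the shifts of bounded martingale differences $d_{j,1}$.

Let $M_k'$ and $R_k$ be the partial sums of $D'$ and $D-D'$. Then
$$S_k-M_k'=R_k+h_0-h_k,$$
and the increments in $k$ of the left side are bounded by a constant $b$, uniformly in $t$. For large $n$, we have $\lceil\sigma(t)\sqrt n\,\rceil\le n$ for all $t$. Averaging the identity over the last $\lceil\sigma(t)\sqrt n\,\rceil$ indices $k\le n$ gives
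$$|S_n(t)-M_n'(t)|\le\max_{k\le n}|R_k(t)|+b\,\sigma(t)\sqrt n+|h_0(t)|+\frac1{\sqrt n}\sum_{k=1}^n\frac{|h_k(t)|}{\sigma(t)} .$$
Where $\sigma(t)=0$, the $h_k(t)$ vanish and the bound holds with $0/0=0$.

Integrate in $t$. By (3.8), both $\int|h_0|$ and $\int|h_0|/\sigma$ have finite mean. By the ergodic theorem, the last three terms therefore contribute $O(\sqrt n)$ almost surely. Hence, by (a),
$$\limsup_{n\to\infty}\frac{\|S_n-M_n'\|_{\mathbb L_1(dt)}}{a_n}\le\Lambda_\varepsilon:=\int\sup_k\frac{|R_k(t)|}{a_k}\,dt,\qquad \mathbb E\Lambda_\varepsilon\le\kappa\varepsilon .$$

*Step 3: conclusion.* By (b), $(M_n'/a_n)$ is almost surely relatively compact. Its limit set $\{\mathbb E(\zeta D_1'):\|\zeta\|_2\le1\}$ is within Hausdorff distance $\varepsilon$ of $K$. Along $\varepsilon=2^{-p}$, we have $\Lambda_\varepsilon\to0$ almost surely. It follows that $(S_n/a_n)$ is almost surely totally bounded, with limit set $K$.

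Finally, (3.7) equals $\varphi_{n/a_n}(S_n/a_n)$. The maps $\varphi_r$ are 1-Lipschitz on $\mathbb L_1(dt)$. By (2.1) and dominated convergence, they converge pointwise to $\varphi_\infty$ as $r\to\infty$, hence uniformly on compact sets. So (3.7) is bounded with limit set $\varphi_\infty(K)$. ∎

## References

[1] E. del Barrio, E. Giné and C. Matrán (1999), Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27**, 1009–1071.

[2] E. del Barrio, A. González-Sanz, J.-M. Loubes and D. Rodríguez-Vítores (2025), Distributional limit theory for optimal transport. arXiv:2505.19104.

[3] P. Berthet, J. Dedecker and F. Merlevède (2020), Central limit theorem and almost sure results for bivariate empirical $W_1$ distances. hal-02881842v1.

[4] J. Cárcamo (2017), Integrated empirical processes in $L^p$ with applications to estimate probability metrics. *Bernoulli* **23**, 3412–3436.

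[5] H. Cremers and D. Kadelka (1986), On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. *Stochastic Process. Appl.* **21**, 305–317.

[6] C. Cuny (2015), A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli* **21**, 374–400.

[7] C. Cuny (2017), Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* **45**, 1578–1611.

[8] J. Dedecker and F. Merlevède (2017), Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. *Bernoulli* **23**, 2083–2127.

[9] J. Dedecker and E. Rio (2000), On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 1–34.

[10] C.-G. Esseen and S. Janson (1985), On moment conditions for normed sums of independent variables and martingale differences. *Stochastic Process. Appl.* **19**, 173–182.

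[11] M. I. Gordin (1973), *Abstracts of Communications*, International Conference on Probability Theory, Vilnius.

[12] L. Š. Grinblat (1976), A limit theorem for measurable random processes and its applications. *Proc. Amer. Math. Soc.* **61**, 371–376.

[13] N. C. Jain (1977), Central limit theorem and related questions in Banach space. *Proc. Sympos. Pure Math.* **31**, 55–65.

[14] H. J. Kushner (1984), *Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory*. MIT Press.

[15] M. Ledoux and M. Talagrand (1991), *Probability in Banach Spaces*. Springer.

[16] D. Volný and P. Samek (2000), On the invariance principle and the law of iterated logarithm for stationary processes. In *Mathematical Physics and Stochastic Analysis*, World Scientific, 424–438.
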